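# Fast Online Shadow Tomography Without Extra Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly a mechanism for online shadow tomography can answer each query while using few copies of the unknown state. In high dimension, about $\sqrt k$ copies are necessary and sufficient for $k$ adaptively chosen measurements, but known mechanisms with this copy complexity apply every measurement to every copy. We give a mechanism that keeps the best known copy complexity, $O(\sqrt k/\alpha^2)$ for accuracy $\alpha$, and applies each measurement only $O(\log(k)/\alpha)$ times. With quantum random access to the copies, its time per query is polylogarithmic in $k$. We then prove two matching lower bounds for measurements supplied as black boxes, one round at a time. The number of applications is optimal, and for ordinary circuits with $n$ copies, the optimal time per query at constant accuracy is $\tilde\Theta(k/n)$. The second bound holds even if unlimited computation is allowed between queries.

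**Keywords:** Shadow tomography, adaptive data analysis, time–sample trade-offs

## 1 Introduction

An experimenter who studies a quantum state usually chooses each measurement after seeing the results of earlier ones. Reusing the same copies of the state then creates two difficulties. Later questions can overfit to the copies, as they can to classical data (Dwork et al., 2015), and each measurement also damages the copies it touches. Online shadow tomography asks for accurate answers despite both effects (Aaronson, 2018; Aaronson and Rothblum, 2019).

The number of copies required is now well understood as a function of the number $k$ of queries: in high dimension it grows like $\sqrt k$ (Steinke and Ullman, 2015; Chen et al., 2026). The running time is less well understood. Fresh copies for each query give total time nearly linear in $k$, but require more than $k$ copies. Mechanisms that use $\sqrt k$ copies measure all of them weakly in every round, for a total time of order $k^{3/2}$. This leaves open whether the optimal number of copies is compatible with nearly linear time.

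We settle this question for black-box measurements. The two are compatible if the copies can be addressed in superposition. For ordinary circuits they are not, and we find the full trade-off up to logarithmic factors.

| mechanism | copies | calls per query | time per query |
|---|---|---|---|
| fresh copies | $O(k\log(k)/\alpha^2)$ | $O(\log(k)/\alpha^2)$ | $\tilde O(1/\alpha^2)$ |
| Chen et al. (2026), implemented directly | $O(\sqrt k/\alpha^2)$ | at least one per copy | at least one step per copy |
| random access (Section 3) | $O(\sqrt k/\alpha^2)$ | $\Theta(\log(k)/\alpha)$ | $\tilde O(1/\alpha)$ |
| circuits, constant $\alpha$ (Section 4) | any $n$ from $\tilde O(\sqrt k)$ to $k$ | $O(\log^2 k)$ | $\tilde\Theta(k/n)$ |

*Table 1: Resources for $k$ adaptive queries with accuracy $\alpha$. A call is one application of the queried measurement. Entries written with $\Theta$ have matching lower bounds in the model of Section 2.*

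### 1.1 Motivation and Results

A mechanism holds $n$ copies of a state $\rho$. In each round it receives a two-outcome measurement and must estimate its acceptance probability to within $\alpha$.

The natural way to save time is to measure a few randomly chosen copies. However, this concentrates the damage on those copies. In Section 3 we choose a copy at an address held in superposition, and use Hamiltonian simulation to return the address register to its initial state. The result is a weak measurement of all the copies that makes only $O(\log(k)/\alpha)$ calls. The mechanism uses $O(\sqrt k/\alpha^2)$ copies, with no logarithmic loss (Theorem 4). No number of copies allows asymptotically fewer calls (Proposition 7).

In Section 4 we ask whether the same speed is possible when each round touches only a few qubits. Our main lower bound says that a mechanism which touches $s$ qubits of its memory per round must satisfy
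$$n\,(s+1/\alpha)=\Omega(k/\alpha^2)$$
(Theorem 9). The mechanism may encode its copies arbitrarily, and may process its whole memory for free between rounds. The bound is unconditional. At constant accuracy, circuits match it up to logarithmic factors (Theorem 8 and Corollary 10). In particular, time $\sqrt k$ per query is essentially optimal for circuits with $\sqrt k$ copies, and random access improves it exponentially.

Both lower bounds assume that a measurement is available only during its own round. Theorem 9 also assumes that the qubits to be touched are selected before the first call of the round. We do not determine the optimal dependence of the number of copies on $\alpha$.

### 1.2 Previous Work

For classical data, $\tilde O(\sqrt k/\alpha^2)$ samples suffice (Bassily et al., 2016). Gribelyuk et al. (2026) improve this to $\tilde O(\sqrt k/\alpha+1/\alpha^2)$. The $\Omega(\sqrt k)$ lower bound of Steinke and Ullman (2015) applies to diagonal states of large dimension. Fish et al. (2020) show that evaluating each query on a random subsample gives time polylogarithmic in $k$ per query with $\tilde O(\sqrt k/\alpha^2)$ samples. Theorem 9 rules out this technique for quantum data, and Theorem 4 gives a coherent version of it.

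Aaronson and Rothblum (2019) and Bădescu and O'Donnell (2021) give online mechanisms whose copy complexity is polylogarithmic in $k$ and the dimension. These mechanisms maintain a hypothesis state, at a cost polynomial in the dimension. Sinha (2025) gives an efficient, dimension-free mechanism with $O(\sqrt k\log(k)/\alpha^2)$ copies. When all measurements are given in advance, far fewer copies suffice (Jeronimo et al., 2026).

The closest work is that of Chen et al. (2026), who obtain $O(\sqrt k/\alpha^2)$ copies online and quantify damage through a quantum Efron–Stein decomposition. Our accuracy proof uses a potential of that kind, and we claim no novelty for the copy bound itself. A similar quadratic lifetime is known for quantum reference frames (Bartlett et al., 2006).

Our lower bound on calls is a polynomial-method argument (Beals et al., 2001), analogous to the phase estimation bound of Mande and de Wolf (2023). The trade-off uses the hybrid argument of Bennett et al. (1997). It also differentiates in the bias of a random query, as fingerprinting arguments do, and integrates an entropy derivative, as the area theorem of coding theory does (Ashikhmin et al., 2004).

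## 2 Model and Preliminaries

Throughout, $k\ge2$ and $0<\alpha\le1/10$. A mechanism $\mathcal M$ receives $n$ copies of a possibly mixed state $\rho$ on $\mathbb C^d$. It interacts for $k$ rounds with a classical analyst, who may know $\rho$ and sees all earlier answers.

### 2.1 Queries and Accuracy

In round $t$ the analyst chooses a projector $P_t$ on $\mathbb C^d$ and $a\ge0$ ancilla qubits. Set
$$A_t=(I\otimes\langle0^a|)P_t(I\otimes|0^a\rangle),\qquad \mu_t=\operatorname{tr}(A_t\rho).$$
Thus $0\le A_t\le I$. A *call* is a controlled application of $R_t=I-2P_t$. Any unitary circuit for a two-outcome measurement provides a call by being run once forward and once backward. The mechanism may call $R_t$ only in round $t$, which ends with a classical answer $y_t$.

**Definition 1.** $\mathcal M$ is *$\alpha$-accurate* if, for every state and every analyst,
$$\Pr\Big[\max_t|y_t-\mu_t|\le\alpha\Big]\ge 9/10 .$$

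The notation $\tilde O$ hides factors polynomial in $\log k$, $\log(1/\alpha)$, $\log d$ and $a$.

### 2.2 Time and Workspace

A *circuit mechanism* begins each round by choosing a circuit, using its coins and all earlier measurement outcomes. The circuit consists of calls, gates from a fixed finite universal set, and single-qubit measurements, some of which spell out the answer. The *time* of the round is the size of this circuit.

A *random-access mechanism* may also use the gate $\mathrm{RA}$. Controlled on an address $|i\rangle$, this gate swaps the $i$th stored register with a work register. On $b$ registers it can be simulated by $O(b\log(bd))$ ordinary gates.

Our main lower bound applies to a class broader than circuit mechanisms.

**Definition 2.** $\mathcal M$ has *workspace $s$* if there are integers $s_1,\dots,s_k$ with average at most $s$ such that round $t$ has the following form.

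1. An arbitrary quantum operation on the whole memory, with no calls, prepares a register of $s_t$ qubits.
2. An arbitrary computation with calls, acting on this register and any number of fresh ancillas, produces $y_t$. All these qubits then return to the memory.

### 2.3 Hamiltonian Simulation

A unitary $U$ *block-encodes* a Hermitian operator $H$ with $w$ ancillas if $(\langle0^w|\otimes I)U(|0^w\rangle\otimes I)=H$.

**Theorem 3** (Low and Chuang, 2019; Gilyén et al., 2019). *Let $U$ block-encode $H$ with $w\ge1$ ancillas. For every real $\tau$ and every $0<\eta<1/2$, there is a circuit that maps $|0\rangle|v\rangle$ to within $\eta$ of $|0\rangle e^{i\tau H}|v\rangle$ for all unit vectors $v$. It makes $O(|\tau|+\log(1/\eta))$ controlled uses of $U$ and $U^\dagger$, with $O(w)$ further two-qubit gates per use.*

The other standard facts that we use are listed in Appendix D.

## 3 Answering Queries with Random Access

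Call a set of $b$ copies a *pool*, where $b$ is a power of two. For a query $A$, let $\bar A=\frac1b\sum_{i=1}^bA^{(i)}$, where $A^{(i)}$ acts on the $i$th copy. Our mechanism couples $\bar A$ to a pointer register and then reads the pointer.

> **Algorithm 1: Measuring a pool**
>
> *Parameters:* error $\eta$, a unit vector $(c_j)_{|j|\le J}$, a modulus $M>2J$.
> *Input:* a pool and a query $A$.
>
> 1. Prepare the pointer state $\sum_jc_j|j\bmod M\rangle$.
> 2. Apply $\sum_j|j\rangle\langle j|\otimes e^{ij\bar A}$ with error at most $\eta$, by Theorem 3. Each call acts on one copy, fetched from an address in superposition.
> 3. Measure the pointer in the Fourier basis, obtaining $y\in\frac{2\pi}M\mathbb Z$ modulo $2\pi$.
> 4. Return the representative of $y$ in $(\frac12-\pi,\frac12+\pi]$.

**Theorem 4.** *There is a random-access mechanism, which runs Algorithm 1 on the same pool in every round, with the following properties.*

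1. *It makes $O(\log(k)/\alpha)$ calls and takes $\tilde O(1/\alpha)$ time per query.*
2. *It is $\alpha$-accurate with $n=O(\sqrt k/\alpha^2)$ copies.*

Write $g(x)=\sum_jc_je^{ijx}$. If step 2 is exact, outcome $y$ has Kraus operator $K_y=g(\bar A-y)/\sqrt M$. The degree of $g$ determines the number of calls, whereas the second moment of its coefficients determines the damage. The next lemma makes large errors unlikely by increasing only the degree.

**Lemma 5.** *For $0<\eta<1/2$ there are a real trigonometric polynomial $g$ of degree at most $J$ and a power of two $M>2J$, with $M=O(\log(1/\eta)/\alpha)$, such that*
$$\sum_j|c_j|^2=1,\qquad \sum_jj^2|c_j|^2\le\frac{512}{\alpha^2},\qquad \frac1M\sum_{y:\,|x-y|>\alpha/2}g(x-y)^2\le\eta\quad\text{for all }x.$$
*Here $y$ ranges over the $M$ outcomes, and distances are taken modulo $2\pi$.*

We state the accuracy guarantee for several pools, since Section 4 needs it in that form.

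**Lemma 6.** *Suppose that at most $m$ adaptive queries are each measured on $p$ pools of size $b\ge1000\sqrt m/\alpha^2$, where $p$ is odd. Suppose that Algorithm 1 uses the polynomial of Lemma 5 and that step 2 is exact. Then, except with probability $6^{-p/2}+2mp\eta$, the median outcome is within $\alpha$ of the true value for every query. For $p=1$, the failure probability is at most $1/24+2m\eta$.*

To prove part 2 of Theorem 4, take $p=1$, $m=k$ and $\eta=1/(100k)$. Simulation errors change the distribution of the transcript by at most $k\eta$ in total variation. The failure probability is therefore at most $1/24+3/100<1/10$. Appendix A proves the two lemmas and part 1.

The number of calls is optimal up to a constant factor. The proof is in Appendix B.

**Proposition 7.** *If an $\alpha$-accurate mechanism, with any number of copies, makes at most $q$ calls per round, then $q\ge\ln(4k)/(9\alpha)$.*

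## 4 Answering Queries with Ordinary Circuits

Without random access, a mechanism can save time by using smaller pools and replacing them more often.

**Theorem 8.** *For every $1\le m\le k$ there is a circuit mechanism with the following properties.*

1. *It makes $O(\log^2(k)/\alpha)$ calls and takes $\tilde O(\sqrt m/\alpha^3)$ time per query.*
2. *It is $\alpha$-accurate with $n=O\big(k\log(k)/(\sqrt m\,\alpha^2)\big)$ copies.*

**Proof.** Choose an odd $p=O(\log k)$ with $6^{-p/2}\le1/(50k)$, and let $\eta=1/(100kp)$. For each block of $m$ rounds, use $p$ fresh pools of size $O(\sqrt m/\alpha^2)$ and answer with the median. Simulate $\mathrm{RA}$ by ordinary gates. By Lemma 6, the failure probability, including simulation errors, is at most $k6^{-p/2}+3kp\eta<1/10$. ∎

At constant accuracy, the product of copies and time in Theorem 8 is $\tilde O(k)$. We now show that this is optimal.

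**Theorem 9.** *For $n,q\ge1$ there is a $d_0=\mathrm{poly}(k,n,q,1/\alpha)$ such that the following holds in every dimension $d\ge d_0$. If an $\alpha$-accurate mechanism has $n$ copies, has workspace $s$, and makes at most $q$ calls per round, then*
$$n\Big(s+\frac1\alpha\Big)\ge\frac{k}{48000\,\alpha^2}.$$
*This holds even for projective queries ($a=0$) that do not depend on the answers.*

**Corollary 10.** *For $\alpha=1/10$ and some $d=k^{O(1)}$, every $\alpha$-accurate circuit mechanism with $n$ copies and time $G$ per query has $nG=\Omega(k/\log^2k)$.*

**Proof.** We may assume that $n,G\le k$, so a single $d=k^{O(1)}$ suffices in Theorem 9. The circuit for a round touches $O(G\log k)$ qubits. Move them into the workspace, together with a description of the circuit on these qubits, which takes $O(G\log^2k)$ bits. Now apply Theorem 9. ∎

The hard instance is as follows. Let
$$L=\lceil100\max(n,1/\alpha)^2\rceil,\qquad D=256k^3q^2L^2,\qquad d_0=LD.$$
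Larger dimensions are handled by padding with zeros. A *frame* is a Haar-random orthonormal sequence of $k+1$ vectors in $\mathbb C^D$.

> **Algorithm 2: The hard instance**
>
> 1. For each label $x\in[L]$, draw an independent frame $e_{x,0},\dots,e_{x,k}$. Set $\chi_{x,t}=(e_{x,0}+e_{x,t})/\sqrt2$.
> 2. Set $\rho=\frac1L\sum_x|x\rangle\langle x|\otimes|e_{x,0}\rangle\langle e_{x,0}|$.
> 3. In round $t$, draw $u_t$ uniformly from $[\frac12,1]$. Put each label in $S_t$ independently with probability $u_t$.
> 4. Ask the query $A_t=\sum_{x\in S_t}|x\rangle\langle x|\otimes|\chi_{x,t}\rangle\langle\chi_{x,t}|$, for which $\mu_t=|S_t|/(2L)$.

Each copy is a pure state $|x\rangle|e_{x,0}\rangle$ with a uniformly random label. We condition on the $n$ labels being distinct, which changes any probability by at most $0.01$. Since the queries do not depend on the answers, we may enlarge the memory, make all operations unitary, and measure the answer registers at the end.

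Let $\Phi_t$ be the state vector of the whole memory after step 1 of round $t$. It is a function of the labels, the frames and $S_1,\dots,S_{t-1}$. Let $U_{t,S}$ be the unitary performed in step 2 when $S_t=S$. Define the *disturbance* of round $t$ by
$$\Gamma_t=\sum_{x\in[L]}\mathbb E\,\big\|(U_{t,S_t}-U_{t,S_t\setminus\{x\}})\Phi_t\big\|^2 .$$

An accurate answer computed in a small workspace must cause a large disturbance.

**Lemma 11.** *Let $K=\lfloor1/(10\alpha)\rfloor$. For every $t$, we have $\Gamma_t\ge K^2/(4K+24s_t)$.*

Disturbance in round $t$ turns part of a copy of $e_{x,0}$ into a copy of $e_{x,t}$, and later rounds cannot reverse this. The total disturbance is therefore bounded.

**Lemma 12.** *We have $\sum_t\Gamma_t\le5n$.*

Both lemmas are proved in Appendix C.

**Proof of Theorem 9.** The two lemmas and convexity give
$$5n\ge\frac{kK^2}{4K+24s}.$$
Now use $K\ge1/(20\alpha)$ and $4K+24s\le24(s+1/\alpha)$. ∎

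## Appendix A. Answering Queries with Random Access

### A.1 The Pointer State

**Proof of Lemma 5.** All integrals are over the circle $[-\pi,\pi]$. Let $\ell=\lceil8\pi/\alpha\rceil\le27/\alpha$ and
$$F(x)=\frac{\sin(\ell x/2)}{\ell\sin(x/2)}.$$
Let $\kappa$ be the probability density proportional to $F^{2r}$, a Jackson kernel. It is a trigonometric polynomial of degree $J=r(\ell-1)$.

We have $|F(x)|\le\alpha/(8|x|)$, and $F(x)^2\ge0.9$ for $|x|\le1/\ell$. Hence
$$\gamma:=\int_{|x|>\alpha/4}\kappa\le\frac{(\alpha/2)4^{-r}}{(2\alpha/27)\,0.9^r}\le7\cdot3^{-r}.$$
Choose $r=O(\log(1/\eta))$ so that $64\gamma^2\le\eta$. Let $M$ be the least power of two exceeding $\max(2J,4\pi/\alpha)$.

Let $h(x)=\max(0,1-4|x|/\alpha)$ and $g_0=h*\kappa$. The integral of $g_0$ over $|x|\le\alpha/2$ is at least $(1-\gamma)\alpha/4\ge\alpha/8$. By Cauchy–Schwarz, $\int g_0^2\ge\alpha/64$. Convolution with $\kappa$ contracts the $L^2$ norm, so $\int(g_0')^2\le\int(h')^2=8/\alpha$. The first two claims now follow from Parseval's identity for
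$$g=g_0\,\Big(2\pi\Big/\int g_0^2\Big)^{1/2}.$$

If $|z|>\alpha/2$, only the tail of $\kappa$ contributes to $g_0(z)$. Therefore
$$g_0(z)^2\le\gamma\int_{|v|>\alpha/4}h(z-v)^2\kappa(v)\,dv .$$
The support of any translate of $h$ contains at most $\alpha M/(2\pi)$ outcomes. The sum in the third claim is thus at most
$$\frac{128\pi}{\alpha}\cdot\frac{\gamma^2\alpha}{2\pi}=64\gamma^2\le\eta.\qquad∎$$

### A.2 Accuracy

**Proof of Lemma 6.** Let $\psi$ purify $\rho$, and regard each pool as starting in $\psi^{\otimes b}$. The purifying registers are used only in the analysis. Conditioned on the classical history, the pools are in a product of pure states. For one pool, set
$$Q=I-|\psi\rangle\langle\psi|,\qquad N=\sum_{i=1}^bQ^{(i)}.$$

*Step 1: each measurement increases $N$ only slightly.* Summing over the Fourier basis gives
$$\sum_yK_y^\dagger NK_y=\sum_j|c_j|^2\sum_i\big(e^{-ijA/b}Qe^{ijA/b}\big)^{(i)}.$$
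Expand each summand to first order in $j/b$. The linear terms cancel because $|c_j|=|c_{-j}|$. Since $\|A-I/2\|\le1/2$, we have $\|[A,[A,Q]]\|\le1$, so each remainder has norm at most $j^2/(2b^2)$. Thus
$$\sum_yK_y^\dagger NK_y\le N+\frac{256}{b\alpha^2}I.\tag{1}$$

*Step 2: $N$ controls every query.* Let $v$ be a unit vector, $\nu=\langle v,Nv\rangle$ and $\mu=\operatorname{tr}(A\rho)$. Write $A-\mu=B+B^\dagger+C$, where
$$B=|\psi\rangle\langle\psi|AQ,\qquad C=Q(A-\mu)Q.$$
Then $\|B\|\le1/2$, $\|C\|\le1$ and $\sum_i\|Q^{(i)}v\|\le\sqrt{b\nu}$. It follows that $\|\sum_iB^{(i)}v\|\le\sqrt{b\nu}/2$ and $\|\sum_iC^{(i)}v\|\le\sqrt{b\nu}$. Operators on different copies commute, so
$$\Big\|\sum_iB^{(i)\dagger}v\Big\|^2=\Big\|\sum_iB^{(i)}v\Big\|^2+\sum_i\big\langle v,[B,B^\dagger]^{(i)}v\big\rangle\le\frac{b(\nu+1)}4.$$
Adding the three norms and dividing by $b$ gives
$$\|(\bar A-\mu)v\|^2\le\frac{4(\nu+1)}b.\tag{2}$$

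*Step 3: an error makes $\nu$ large.* Call an outcome $y$ *exceptional* if the normalized state after the measurement has more than half its weight on eigenvalues of $\bar A$ farther than $\alpha/2$ from $y$. For eigenvalues in $[0,1]$ and our representative of $y$, this condition is the same on the line and on the circle. By Lemma 5 and Markov's inequality, each measurement is exceptional with probability at most $2\eta$.

If $y$ is not exceptional and $|y-\mu|>\alpha$, the left side of (2) is at least $\alpha^2/8$ for the new state. In that case $\nu+1\ge b\alpha^2/32$.

*Step 4: stopping.* For each pool, let
$$Z=\nu+1+\frac{256}{b\alpha^2}\,(m-\text{number of measurements made on the pool}),$$
where $\nu$ refers to its current conditional state. By (1), $Z$ is a nonnegative supermartingale. Stop it when it first reaches $b\alpha^2/32$, and then call the pool *spent*. The ratio of the initial value to this threshold is
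$$\frac{32}{b\alpha^2}+\frac{8192\,m}{b^2\alpha^4}<\frac1{24}.$$

Measure the pools one at a time. Only one stopped process moves at each step, so the product of any $j$ of them is a supermartingale. Any given $j$ pools are therefore all spent with probability at most $24^{-j}$.

If no outcome is exceptional, an inaccurate median requires at least $p/2$ spent pools. This has probability at most $2^p24^{-p/2}=6^{-p/2}$, and at most $1/24$ when $p=1$. Exceptional outcomes contribute at most $2mp\eta$. ∎

### A.3 Running Time

**Proof of Theorem 4, part 1.** Take an address register of $\log_2b$ qubits. Apply Hadamard gates to it, then $\mathrm{RA}$, then $R_t$ on the work register and $a$ ancillas, then $\mathrm{RA}$, and then Hadamard gates again. On address $i$, the three middle operations apply $R_t$ to the $i$th copy. The whole sequence therefore block-encodes $I-2\bar A$ with one call. By Theorem 3, a controlled $e^{i\tau\bar A}$ with error $\eta'$ costs $O(|\tau|+\log(1/\eta'))$ calls.

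Let $2^{h_0}$ be the least power of two that is at least $\log_2(1/\eta)$. Expand the pointer value as
$$j=-J+j_{\rm low}+\sum_{h\ge h_0}j_h2^h,\qquad 0\le j_{\rm low}<2^{h_0},\quad j_h\in\{0,1\},$$
where only powers $2^h\le2J$ occur. We implement the three parts separately.

- Apply $e^{-iJ\bar A}$ with error $\eta/8$, using $O(J+\log(1/\eta))$ calls.
- For each $h$, apply $e^{i2^h\bar A}$ controlled on $j_h$, with error $\eta2^{-h-3}$. This takes $O(2^h)$ calls, or $O(J)$ in total.
- For each value of $j_{\rm low}$, take a circuit for $e^{ij_{\rm low}\bar A}$ with error $\eta/8$. Pad these circuits to the same number $O(\log(1/\eta))$ of calls, using calls whose control is off. Run them with shared calls, controlling all other gates on $j_{\rm low}$.

The errors sum to at most $\eta/2$. The number of calls is $O(J+\log(1/\eta))=O(\log(k)/\alpha)$.

There are $\tilde O(1)$ other gates per call. Preparing the pointer and taking its Fourier transform require $\tilde O(M)$ gates. By the Solovay–Kitaev theorem, compiling to the finite gate set within the remaining error $\eta/2$ costs a polylogarithmic factor. The resulting circuit is the same in every round, so it is computed only once. ∎

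## Appendix B. Lower Bound on Calls

**Proof of Proposition 7.** Let $P_\theta$ act trivially on the state and project one ancilla onto $\cos\theta|0\rangle+\sin\theta|1\rangle$. The value of this query is $(1+z)/2$, where $z=\cos2\theta$. Condition on the earlier queries and answers, which fixes the mixed state of the mechanism. We claim that some $\theta$ makes the next answer wrong with probability at least $\delta=\frac12e^{-9\alpha q}$.

Suppose not. The probability of answering within $\alpha$ of $1/2$ is a trigonometric polynomial in $2\theta$ of degree at most $2q$. Averaging over $\pm\theta$ and then over $\pm z$ gives a polynomial $f(z^2)$ with $\deg f\le q$. It satisfies $f(0)>1-\delta\ge1/2$, and $0\le f\le\delta$ on $[16\alpha^2,1]$. But Fact 4 gives
$$f(0)\le\delta\Big(\frac{1+4\alpha}{1-4\alpha}\Big)^q\le\delta e^{9\alpha q}=\frac12,$$
a contradiction.

An analyst who chooses such a $\theta$ in every round forces $9/10\le(1-\delta)^k$. Hence $k\delta\le1/8$, that is, $e^{9\alpha q}\ge4k$. ∎

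## Appendix C. Lower Bound on Workspace

For a random vector $v$, write $\|v\|_*=(\mathbb E\|v\|^2)^{1/2}$. A call in round $t$ is the product, over $x\in S_t$, of the commuting reflections
$$O_{x,t}=I-2\,|\chi_{x,t}\rangle\langle\chi_{x,t}|\otimes\Pi_x,$$
where $\Pi_x$ projects onto the label being $x$ and the control being on. If $v$ is independent of $\chi_{x,t}$, Fact 2 gives
$$\|(O_{x,t}-I)v\|_*\le\frac2{\sqrt D}\|v\|_*.\tag{3}$$

### C.1 Disturbance in One Round

**Proof of Lemma 11.** We omit the index $t$ from $\Phi_t$, $U_{t,S}$ and $\chi_{x,t}$. The vectors $\chi_x$ are independent and Haar-random, and $U_S$ depends only on $\chi_S=(\chi_x)_{x\in S}$. Let $\sigma$ be the reduced state of $\Phi$ on the workspace and the fresh ancillas. Define
$$\sigma_S=\mathbb E[\sigma\mid\chi_S].$$
The ancillas are in a fixed pure state, so the von Neumann entropy $H(\sigma_S)$ lies in $[0,s_t\ln2]$.

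For $x\notin S$, write $S+x$ for $S\cup\{x\}$, and set
$$\delta(x,S)=\mathbb E\|(U_{S+x}-U_S)\Phi\|^2,\qquad h(x,S)=\mathbb E\big\|\sqrt{\sigma_{S+x}}-\sqrt{\sigma_S}\big\|_F^2.$$
Let $\delta(u)=\sum_x\mathbb E_S\,\delta(x,S)$, where $S$ contains each label other than $x$ independently with probability $u$. Define $h(u)$ in the same way. Since $S_t$ is independent of $\Phi$ and the frames,
$$\Gamma_t=2\int_{1/2}^1u\,\delta(u)\,du\ge\int_{1/2}^1\delta(u)\,du.\tag{4}$$

*Step 1: the workspace bounds $h$.* By Fact 3, applied conditionally on $\chi_S$,
$$h(x,S)\le\mathbb EH(\sigma_S)-\mathbb EH(\sigma_{S+x}).$$
Apply Fact 1 to the set function $S\mapsto\mathbb EH(\sigma_S)$ and integrate. This gives
$$\int_{1/2}^1h(u)\,du\le s_t\ln2.\tag{5}$$

*Step 2: the effect of one label on the answer.* Let $\Pi$ be the projector onto the answer exceeding a fixed threshold. When $S_t=S$, this event has probability
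$$F(S)=\mathbb E\operatorname{tr}(U_S^\dagger\Pi U_S\,\sigma).$$
Fix $x\notin S$, and put $\Delta=U_{S+x}-U_S$, $r_1=\sqrt{\sigma_{S+x}}$ and $r_0=\sqrt{\sigma_S}$. Both unitaries are determined by $\chi_{S+x}$, so we may replace $\sigma$ by $\sigma_{S+x}$ in both $F(S)$ and $F(S+x)$. For the same reason, $\mathbb E\|\Delta r_1\|_F^2=\delta(x,S)$. In Frobenius inner products,
$$
\begin{aligned}
F(S+x)-F(S)={}&\mathbb E\langle\Delta r_1,\Pi\Delta r_1\rangle+2\operatorname{Re}\mathbb E\langle\Delta r_1,\Pi U_S(r_1-r_0)\rangle\\
&+2\operatorname{Re}\mathbb E\langle r_1,\Delta^\dagger\Pi U_Sr_0\rangle .
\end{aligned}
$$
The first term is at most $\delta(x,S)$, and the second is at most $2\sqrt{\delta(x,S)h(x,S)}$.

For the third term, view $\Pi U_Sr_0$ as a vector of norm at most one. It is independent of $\chi_x$, and so is every intermediate vector obtained while applying the circuit $U_S^\dagger$ to it. The circuit $U_{S+x}^\dagger$ differs by at most $q$ insertions of $O_{x,t}$. Telescoping over these insertions and using (3) gives $\|\Delta^\dagger\Pi U_Sr_0\|_*\le2q/\sqrt D$. The third term is thus at most $4q/\sqrt D$.

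Let $f(u)$ be the probability of exceeding the threshold when $u_t=u$. Since $4qL/\sqrt D\le1/4$, Fact 1 and Cauchy–Schwarz give
$$f'(u)\le\delta(u)+2\sqrt{\delta(u)h(u)}+\tfrac14.\tag{6}$$

*Step 3: accuracy.* Fix $u_t=u$. The variance of $\mu_t$ is at most $1/(16L)$, so $|\mu_t-u/2|<\alpha/4$ with probability at least $0.99$. Allowing for the conditioning on distinct labels, we get $|y_t-u/2|<5\alpha/4$ with probability at least $0.88$.

Split $[\frac12,1]$ into $K$ equal intervals. Across each interval, $u/2$ increases by $1/(4K)\ge5\alpha/2$. If we place the threshold halfway between its two end values, then $f$ increases by at least $0.76$ across the interval.

Let $\delta_j$ and $h_j$ be the integrals of $\delta$ and $h$ over the $j$th interval. They do not depend on the threshold. Integrating (6) gives
$$\delta_j+2\sqrt{\delta_jh_j}\ge\tfrac12.$$
If $\delta_j\le1/2$, squaring yields $1/4\le2\delta_j^2+8\delta_jh_j\le\delta_j(1+8h_j)$. So in all cases $\delta_j\ge1/(4+32h_j)$. By (4), Cauchy–Schwarz and (5),
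$$\Gamma_t\ge\sum_{j=1}^K\frac1{4+32h_j}\ge\frac{K^2}{4K+32s_t\ln2}\ge\frac{K^2}{4K+24s_t}.\qquad∎$$

### C.2 Total Disturbance

**Proof of Lemma 12.** Fix a label $x$. Condition on the labels of the copies, on all the sets $S_t$, and on all other frames. The only remaining randomness is the frame $e_0,\dots,e_k$ of $x$. The execution now consists of fixed unitaries and at most $kq$ reflections $O_{x,t}$. Put $\gamma=5kq/\sqrt D$.

Suppose first that no copy has label $x$. By (3), the state is always within $\gamma$, in $\|\cdot\|_*$, of the execution with all these reflections deleted. The contribution of $x$ to $\sum_t\Gamma_t$ is then at most $4k\gamma^2$.

Suppose now that one copy has label $x$. For a fixed linear map $T$ from $\mathbb C^D$ to the memory space, write $|T|^2=\|T\|_F^2/D$. Call a random vector *linear* if it has the form
$$\sum_{r=0}^kT_re_r,\qquad \sum_r|T_r|^2=1.$$
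The summands are orthogonal in expectation, because the phase of each $e_r$ can be rotated separately. Also $\|T_re_r\|_*=|T_r|$. The initial state is linear, with $|T_0|=1$. Linearity is preserved by fixed unitaries on the memory and by fixed unitary changes of the frame.

*Step 1: one reflection.* Let $\chi=(e_0+e_t)/\sqrt2$ and $\xi=(e_0-e_t)/\sqrt2$. Replacing $e_0,e_t$ by $\chi,\xi$ gives another frame. In this frame, write a linear vector as $T\chi+Y$, where $Y$ depends only on the other $k$ vectors. Given those vectors, $\chi$ is uniform in a subspace of dimension $D-k\ge D/2$. Hence
$$\|(O_{x,t}-I)Y\|_*\le2\sqrt{2/D}.$$

For the remaining term, we have
$$(|\chi\rangle\langle\chi|\otimes\Pi_x)T\chi=\chi\otimes w(\chi),\qquad w(\chi)=(\langle\chi|\otimes\Pi_x)T\chi.$$
The coordinates of $w(\chi)$ are quadratic forms $\langle\chi,B_i\chi\rangle$ with $\sum_i\|B_i\|_F^2\le\|T\|_F^2\le D$. By Fact 2,
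$$\|w(\chi)-w\|_*\le\frac1{\sqrt D},\qquad\text{where }w=\frac1D\sum_{j=1}^D(\langle j|\otimes\Pi_x)T|j\rangle.$$
Let $\mathcal PT$ be the map $v\mapsto v\otimes w$. The operator $\mathcal P$ is the orthogonal projection, in the Frobenius inner product, onto the maps $v\mapsto v\otimes w'$ with $w'$ in the range of $\Pi_x$. In particular, $|T-2\mathcal PT|=|T|$. Combining the two estimates,
$$\big\|O_{x,t}(T\chi+Y)-\big((T-2\mathcal PT)\chi+Y\big)\big\|_*\le\frac5{\sqrt D}.$$

Define an *ideal execution* by replacing every reflection with the update $T\mapsto T-2\mathcal PT$. Its state is always linear. The true operations are unitary for each value of the frame, so the errors add, and the two executions stay within $\gamma$ of each other.

*Step 2: one round.* We show by induction that the ideal state at the start of round $t$ has the form $Te_0+Y$, where $Y$ involves only $e_1,\dots,e_{t-1}$. Fixed unitaries preserve both this form and $|T|$, so we need only consider rounds with $x\in S_t$.

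Let $V=U_{t,S_t\setminus\{x\}}$, which is a fixed unitary. We have $Te_0=(T\chi+T\xi)/\sqrt2$, and the ideal reflections change only the coefficient of $\chi$. For some $T'$ with $|T'|=|T|$, the round therefore ends in the state
$$\frac{T'\chi+VT\xi}{\sqrt2}+VY=\frac{T'+VT}2\,e_0+\frac{T'-VT}2\,e_t+VY.$$
This has the required form, with $T_{\rm new}=(T'+VT)/2$.

The difference between this state and $V(Te_0+Y)$ is $(T'-VT)\chi/\sqrt2$. By the parallelogram law, its squared norm is
$$\tfrac12|T'-VT|^2=2\big(|T|^2-|T_{\rm new}|^2\big).$$
Returning to the true execution changes the difference by at most $2\gamma$ in norm. Thus
$$\mathbb E\|(U_{t,S_t}-V)\Phi_t\|^2\le4\big(|T|^2-|T_{\rm new}|^2\big)+8\gamma^2.$$

*Step 3: summing.* The last bound telescopes, so the label $x$ contributes at most $4+8k\gamma^2$ to $\sum_t\Gamma_t$. Exactly $n$ labels occur among the copies. Removing the conditioning and summing over all labels gives
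$$\sum_t\Gamma_t\le4n+8kL\gamma^2=4n+\frac{200k^3q^2L}D\le5n.\qquad∎$$

## Appendix D. Review of Standard Facts

**Fact 1** (Margulis–Russo formula). Let $F$ be a real function on subsets of $[L]$, and let $S$ contain each element independently with probability $u$. Then
$$\frac d{du}\mathbb EF(S)=\sum_x\mathbb E\big[F(S\cup\{x\})-F(S\setminus\{x\})\big].$$

**Fact 2** (Haar moments). For a uniformly random unit vector $\chi\in\mathbb C^D$ and any matrix $B$,
$$\mathbb E|\chi\rangle\langle\chi|=\frac ID,\qquad \mathbb E|\langle\chi,B\chi\rangle|^2=\frac{|\operatorname{tr}B|^2+\|B\|_F^2}{D(D+1)}.$$
In particular, $\langle\chi,B\chi\rangle$ has variance at most $\|B\|_F^2/D^2$.

**Fact 3** (Hellinger distance and entropy). For a random density matrix $\sigma$ with mean $\bar\sigma$, and entropy measured in nats,
$$\mathbb E\|\sqrt\sigma-\sqrt{\bar\sigma}\|_F^2\le H(\bar\sigma)-\mathbb EH(\sigma).$$
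This follows by averaging the inequalities
$$2-2\operatorname{tr}(\sqrt\sigma\sqrt{\bar\sigma})\le-2\ln\operatorname{tr}(\sqrt\sigma\sqrt{\bar\sigma})\le\operatorname{tr}\sigma(\ln\sigma-\ln\bar\sigma).$$
The last one is Jensen's inequality, applied in the eigenbases of the two states.

**Fact 4** (Chebyshev's extremal inequality). Let $0<c<1$. If a real polynomial $f$ of degree at most $q$ satisfies $|f|\le\delta$ on $[c^2,1]$, then
$$|f(0)|\le\delta\Big(\frac{1+c}{1-c}\Big)^q.$$
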